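# The Choice of Marked Predicates in Resolution Search on Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution Search leaves the user free to choose a marked predicate in each nogood clause. We determine the cost of this choice for monotone problems on the grid $\{1,\dots,N\}^d$, with $d\ge2$ fixed, when each iteration evaluates one uniformly drawn solution and clauses are not recycled. With uniformly random marks, every instance takes $\Theta\big(N^{d(\varphi_d-1)}/(\ln N)^{(d-1)/2}\big)$ expected iterations, where $\varphi_d$ is the $d$-bonacci constant. Giving priority to one coordinate takes $O(N^{d-1}\ln N)$. In the plane, no marking rule improves on this by more than a constant factor in the worst case.

**Keywords.** Resolution Search, monotone problems, marking rules, random fragmentation.

## 1. Introduction and general concepts

Fix $d\ge2$, and let $\mathcal X=\{1,\dots,N\}^d$, with $N\ge2$, be ordered componentwise. We study the problem

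$$\min\{f(y): y\in D\}\tag{P}$$

where $f$ is nonincreasing and $D\subseteq\mathcal X$ is a down-set: $y\in D$ and $y'\le y$ imply $y'\in D$. The set $D$ is known only through a membership oracle.

Chvátal [3] proposed Resolution Search for 0-1 problems, and Hanafi and Glover [6] carried it over to mixed integer programs. It has been used to solve hard knapsack instances [2, 12]. Posta, Ferland and Michelon [10] extended it to arbitrary predicates and proved that it stops within $|\mathcal X|$ iterations. Their running example is a planar problem of type (P), explored by evaluating random solutions. The marked predicates are chosen arbitrarily there, since convergence does not depend on them.

In this paper, we ask how many iterations this procedure takes, and whether the marks matter. We keep the exploration procedure of that example, extend it to dimension $d$, and do not recycle clauses. Let $T$ be the number of iterations, let $H_n=\sum_{k=1}^n1/k$, and let $\varphi=\varphi_d\in(1,2)$ solve

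$$\varphi^{-1}+\varphi^{-2}+\dots+\varphi^{-d}=1.$$

We prove three results.

- If one fixed coordinate is marked whenever possible, then $\mathbb ET\le2N^{d-1}H_N$ for every $D$ (Theorem 1).
- If $d=2$ and $D=\{y:y_1+y_2\le N+1\}$, then every marking rule has $\mathbb ET\ge\frac1{16}N\ln N$, even a rule that knows $D$ (Theorem 2).
- If the marks are uniformly random, then $\mathbb ET=\Theta\big(N^{d(\varphi-1)}/(\ln N)^{(d-1)/2}\big)$ for **every** $D$, with constants depending only on $d$ (Theorem 3).

Thus random marks cost polynomially more on their easiest instance than a fixed priority costs on its hardest. The exponents of $N$ are as follows.

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Bound of [10] | 2 | 3 | 4 | 5 |
| Random marks, every instance | $\sqrt5-1\approx1.236$ | 2.518 | 3.710 | 4.830 |
| Fixed priority, worst instance | 1 | 2 | 3 | 4 |

We know of no earlier analysis of this question. Searching ordered sets is classical [9]: a walk along the boundary of $D$ in each planar slice uses $O(N^{d-1})$ oracle calls. Our subject is the behavior of Resolution Search, and we do not propose a faster method for (P).

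The closest techniques concern random partitions. Exponents defined by a moment equation are standard for fragmentation trees [8], and the golden ratio occurs for partial match queries in relaxed $k$-d trees [5]. Ben-Naim and Krapivsky [1] find a square-root logarithmic correction for another fragmentation of lattice rectangles. Weights like those of Lemma 8 appear for quadtrees in [4]. The additional difficulty here is that the splitting law depends on an arbitrary set $D$.

### 1.1. Example

In [10], one seeks a rectangle of largest area with a corner at the origin and the opposite corner at an integer point under a decreasing curve. After a translation, this is (P) with $d=2$ and $f(y)=-(y_1-1)(y_2-1)$. On an $N\times N$ grid, random marks need $\Theta(N^{\sqrt5-1}/\sqrt{\ln N})$ expected iterations whatever the curve. The best worst case over all rules is $\Theta(N\ln N)$.

### 1.2. Definitions

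**Definition 1.** A **predicate** is a bound $(y_i\le t)$ or $(y_i\ge t)$. Bounds that hold on all of $\mathcal X$ are omitted, since they are never marked or resolved. The complement of $\gamma$ is written $\bar\gamma$. A **clause** $C$ is a set of predicates, and its **cover** $X(C)$ is the box of solutions satisfying all of them.

**Definition 2.** For $x\in\mathcal X$, the clause $S(x)$ consists of the bounds $(y_i\le x_i)$ if $x\in D$, and of the bounds $(y_i\ge x_i)$ otherwise.

Once $x$ has been evaluated, $X(S(x))$ contains no improving solution. In the terminology of [10], $S(x)$ is nogood.

**Definition 3.** A nonempty box is **pure** if it is contained in $D$ or disjoint from $D$, and **mixed** otherwise. Its **sides** $a_1,\dots,a_d$ are the numbers of values taken by its coordinates.

## 2. Outline of the search

The search maintains clauses $C_1,\dots,C_m$ with marked predicates $\mu_j\in C_j$. Put

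$$U_k=\bigcup_{j\le k}\big((C_j\setminus\{\mu_j\})\cup\{\bar\mu_j\}\big),\qquad U_0=\emptyset.$$

The algorithm of [10, Section 5], with the exploration procedure of [10, Example 2], takes the following form.

**Procedure** *ResolutionSearch*

*Step 0.* Start with $m=0$.

*Step 1.* Draw $x$ uniformly in $X(U_m)$, evaluate it, and update the best known solution.

*Step 2.1.* If $S(x)\not\subseteq U_m$, append $S(x)$ to the family with a mark chosen in $S(x)\setminus U_m$. Go to Step 1.

*Step 2.2.* Otherwise set $R=S(x)$. For $j=m,\dots,1$, if $\bar\mu_j\in R$, replace $R$ by the resolvent $(R\setminus\{\bar\mu_j\})\cup(C_j\setminus\{\mu_j\})$. Let $k$ be least with $R\subseteq U_k$. If $k=0$, stop. Otherwise replace $C_k,\dots,C_m$ by $R$, with a mark chosen in $R\setminus U_{k-1}$, and go to Step 1.

**Definition 4.** A **marking rule** makes the choices in Step 2. It may be randomized and may depend on $D$ and on all draws made so far. A **priority rule** marks the bound on $y_d$ whenever it is available. The **uniform rule** chooses each mark uniformly among the available ones.

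## 3. Tree structure

Step 2.2 could in principle eliminate several available predicates at once. We first show that this never happens for (P).

**Definition 5.** Let $B$ be a box, $x\in B$, and $\pi$ a permutation of the coordinates. If $x\in D$, the **children** of $B$ are the nonempty boxes among

$$B^j=\{y\in B:\ y_{\pi(i)}\le x_{\pi(i)}\text{ for }i<j,\quad y_{\pi(j)}>x_{\pi(j)}\},\qquad1\le j\le d.$$

If $x\notin D$, reverse the inequalities between $y$ and $x$. The coordinates $\pi(1),\dots,\pi(j)$ are said to be **cut** in $B^j$. The children and the **piece** $B\cap X(S(x))$ partition $B$.

**Proposition 1.** *For every marking rule, the boxes used in Step 1 are the nodes, in depth-first order, of a tree with root $\mathcal X$ built by Definition 5. At each node, $\pi$ reverses the order in which the available predicates of $S(x)$ are marked. The other coordinates may be inserted anywhere in $\pi$.*

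PROOF. Let $x^j\in X(U_{j-1})$ be the solution drawn when position $j$ of the family was last appended. We prove by induction that $C_j\setminus U_{j-1}$ consists of the predicates of $S(x^j)\setminus U_{j-1}$, less the earlier marks made at this position since that draw. Step 2.1 preserves this property.

Consider Step 2.2, and put $E_j=C_j\setminus(U_{j-1}\cup\{\mu_j\})$. Since $x^j$ satisfies both $C_j$ and $U_{j-1}$, neither contains $\bar\mu_j$. Hence $\bar\mu_j$ is not reintroduced after its turn in the loop. It follows that $R\subseteq E_1\cup\dots\cup E_m$. If all the $E_j$ are empty, the search stops. Otherwise let $k$ be the last index with $E_k\neq\emptyset$.

We claim that $E_k\subseteq R$. By symmetry, suppose $x=x^k\in D$. Take $\gamma=(y_i\le x_i)\in E_k$, and obtain $z$ from $x$ by adding one to coordinate $i$. As $\gamma\notin U_{k-1}$, we have $z\in X(U_{k-1})$. Thus none of $C_1,\dots,C_{k-1},S(x)$ covers $z$.

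Every solution $x'$ drawn after $x$ satisfies $x'_i\le x_i$, and $x'_l>x_l$ for some $l\ne i$. So $S(x')$ does not cover $z$, whether or not $x'\in D$. The cover of a resolvent lies in the union of the covers of its parents. Therefore $R$ does not cover $z$. But $\gamma$ is the only predicate of $E_1\cup\dots\cup E_k$ that $z$ violates, so $\gamma\in R$.

Consequently, Step 2.2 selects this index $k$, and $R\setminus U_{k-1}=E_k$. This completes the induction. A position is therefore abandoned only after all its available predicates have been marked in turn, and the successive boxes $X(U_k)$ are the children of $X(U_{k-1})$. An unavailable bound of $S(x)$ holds on the whole parent box, so it produces no child and changes no other child. □

For the uniform rule, we may thus draw at each node a uniform permutation $\pi$, independently of $x$. For $d=2$ and any rule, the first mark determines the children.

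**Lemma 1.** *Suppose that the rule is uniform or that $d=2$. Consider the tree grown from a box $B_0$, and let $T$ be its number of nodes.*

(a) *Let $F$ be a function on boxes and let $c>0$. If at each node $B$ the conditional expectation of $F(B)-\sum_{B'\text{ child}}F(B')$ is at least $c$, then $\mathbb ET\le F(B_0)/c$. If it is always at most $c$, then $\mathbb ET\ge F(B_0)/c$.*

(b) *For any fixed set $Y$, the nodes $B\subseteq Y$ satisfy $\mathbb E\sum|B|\le4^d|Y|$.*

PROOF. The differences in (a) sum to $F(B_0)$. For (b), number the values of each coordinate of $B$ from 1. The piece has at least $\prod_i\min(x_i,a_i+1-x_i)$ elements, and this product has expectation at least $4^{-d}|B|$. The pieces are disjoint. □

## 4. Marking by priority

### 4.1. An upper bound in any dimension

**Theorem 1.** *For every down-set $D$, a priority rule has $\mathbb ET\le2N^{d-1}H_N$.*

PROOF. We may take $\pi(d)=d$ at every node. Each line parallel to the last axis then meets at most one child.

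Let $y\in D$, and let $Y$ be the set of feasible solutions at or above $y$ on its line. If a node contains $y$ and its piece meets $Y$, the piece contains $y$. Hence every node containing $y$ contains $Y$. At most one of these nodes draws a member of $Y$, and when it does, all members are equally likely. So $y$ is drawn with probability at most $1/|Y|$.

The feasible solutions on a line therefore contribute at most $H_N$ to $\mathbb ET$. By symmetry, so do the infeasible ones. □

**Remark 1.** A maximal element of $D$ belongs to a piece only if it is itself drawn. Hence every rule needs $\Omega(N^{d-1})$ iterations for $D=\{y:\sum y_i\le N+d-1\}$. We now close the logarithmic gap for $d=2$. We leave it open for $d\ge3$.

### 4.2. A matching lower bound in the plane

For a box $B$ with $a$ columns and $b$ rows, define

$$\Phi(B)=\Phi(a,b)=\sum_{i=1}^a\sum_{j=1}^b\frac1{i+j-1}=(a+b)H_{a+b}-aH_a-bH_b.$$

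The **balance** of a row or column of $B$ is the smaller of its numbers of feasible and infeasible solutions. Let $M(B)$ be the sum of the balances of the rows.

**Lemma 2.** *For every down-set and every marking rule, a node $B$ with $a\ge b$ satisfies*

$$\mathbb E\sum_{B'\text{ child}}\Phi(B')\ \ge\ \Phi(B)-1+\frac{M(B)}{8a}.$$

PROOF. Identify $B$ with $\{1,\dots,a\}\times\{1,\dots,b\}$. For $x=(p,q)$, put

$$Y(x)=\Phi(p,b-q)+\Phi(a-p,q),\qquad Q(x)=\sum_{p<i\le a}\ \sum_{q<j\le b}\frac1{i+j-1},\qquad G=Y+Q.$$

If $x\in D$, the children have dimensions either $(a-p)\times q$ and $a\times(b-q)$, or $p\times(b-q)$ and $(a-p)\times b$. A termwise comparison shows that their total potential is at least $G(x)$ in both cases. If $x\notin D$, it is at least $G(\bar x)$, where $\bar x=(a+1-p,b+1-q)$.

We first prove that

$$\sum_{x\in B}G(x)=ab\,(\Phi(a,b)-1).\tag{1}$$

Both sides vanish when $ab=0$, so it suffices to compare their mixed differences in $a$ and $b$. Put

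$$\Phi_0=\Phi(a-1,b-1),\quad u=H_{a+b-2}-H_{a-1},\quad v=H_{a+b-2}-H_{b-1},\quad k=\frac1{a+b-1}.$$

The mixed difference of the left side is

$$\Phi(a,b-1)+\Phi(a-1,b)+(a-1)(b-1)k=2\Phi_0+u+v+(a-1)(b-1)k.$$

That of the right side is $\Phi_0+au+bv+abk-1$. They agree because $\Phi_0=(a-1)u+(b-1)v$.

Now put $Z(x)=G(\bar x)-G(x)$. By (1), the expected potential of the children is at least

$$\Phi(B)-1+\frac1{ab}\sum_{x\in B\setminus D}Z(x).$$

The closed form of $\Phi$ gives

$$Y(\bar x)-Y(x)=H_{p-1}-H_{a-p}+H_{q-1}-H_{b-q}.$$

Since $Q$ is nonincreasing, $Z$ is nondecreasing. More precisely, increasing $p$ by one increases $Z$ by at least

$$\frac{(b-q)+(q-1)+1}{a+b}=\frac b{a+b}.$$

Thus $Z(x)-\frac b{a+b}\big(p-\frac{a+1}2\big)$ is nondecreasing and has sum zero on $B$.

By Harris's inequality [7], nondecreasing functions on a finite product of chains are nonnegatively correlated under the uniform distribution. The last function therefore has nonnegative sum on $B\setminus D$. If row $q$ has $\ell_q$ feasible solutions, we obtain

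$$\frac1{ab}\sum_{x\in B\setminus D}Z(x)\ge\frac1{a(a+b)}\sum_q\frac{\ell_q(a-\ell_q)}2\ge\frac{M(B)}{4(a+b)}\ge\frac{M(B)}{8a}.\qquad\square$$

Let $A(B)$ be the sum of $H_m$ over the balances $m$ of the rows of $B$. Define $A'(B)$ in the same way for columns.

**Lemma 3.** *For every down-set and every marking rule,*

$$\mathbb E\sum_{B'\text{ child}}A(B')\ge A(B)-\frac{2M(B)}a.$$

PROOF. Consider a row with $\ell$ feasible solutions and balance $m\ge1$. For the draw $x=(p,q)$, put $t=\ell-p$ if $p\le\ell$, and $t=p-1-\ell$ otherwise. The row can only be split next to column $p$. If $t\ge1$, the part containing positions $\ell$ and $\ell+1$ is mixed. It therefore belongs to a child, and has balance at least $\min(m,t)$.

Each value of $t$ has probability at most $2/a$. The expected loss for this row is thus at most $\frac2a\sum_{t=0}^{m-1}(H_m-H_t)=2m/a$. □

**Theorem 2.** *Let $d=2$ and $D=\{y:y_1+y_2\le N+1\}$. Every marking rule has $\mathbb ET\ge\frac1{16}N\ln N$.*

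PROOF. In the coordinates of any box, $D$ has the form $\{p+q\le n\}$. For $t\ge1$, the number of rows with balance at least $t$ is the positive part of

$$\min\{b,\ a-2t+1,\ n-t,\ a+b-n-t+1\}.$$

For columns, exchange $a$ and $b$. If $a\ge b$, the count for rows is at least the count for columns, and so $A\ge A'$.

Put $F=\Phi+\frac1{16}\max(A,A')$. When $a\ge b$, Lemmas 2 and 3 show that the expected loss of $F$ is at most 1. The case $a<b$ is symmetric. Lemma 1(a) gives $\mathbb ET\ge F(\mathcal X)$. Finally, $\Phi(N,N)\ge N$ and

$$A(\mathcal X)\ge\int_0^N\ln\min(t,N-t)\,dt=N(\ln N-\ln2-1).\qquad\square$$

## 5. Marking at random

From now on the rule is uniform. Put $\alpha=\varphi-1$, so that $0.618<\alpha<1$, and let

$$\tau(v)=\frac{v^\alpha}{(1+\ln v)^{(d-1)/2}}.$$

We first estimate the tree below a pure box. We then show that mixed boxes do not change the order of magnitude. No implied constant depends on $N$ or $D$.

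### 5.1. The box is pure

Define a random vector $\xi\in\mathbb R_+^d$ as follows. Choose $j\in\{1,\dots,d\}$ with probability $\varphi^{-j}$, then a uniform set of $j$ coordinates. Give these independent exponential values of rate $\varphi$, and set the others to zero. Let $\sigma_m$ be the sum of $m$ independent copies of $\xi$. Write $|u|$ for the $\ell_1$ norm of a vector, and put $\nu=\mathbb E|\xi|$ and

$$p_m(u)=\Pr(\sigma_m\in u+[0,1]^d).$$

Stone's local limit theorem [11] applies to steps with finite nonsingular covariance whose characteristic function has modulus less than 1 away from the origin. It states that $p_m(u)$ differs by $o(m^{-d/2})$, uniformly in $u$, from the Gaussian density at $u$ with the mean and covariance of $\sigma_m$. The hypotheses hold because $\xi$ has exponential tails and an absolutely continuous component. In particular,

$$p_m(u)=O\big((1+m)^{-d/2}\big)\quad\text{for all }u,\tag{2}$$

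$$p_m(u)=\Omega(m^{-d/2})\quad\text{if }|u-\mathbb E\sigma_m|\le3\nu\sqrt m\text{ and }m\text{ is large}.\tag{3}$$

**Lemma 4.** *We have $\sum_{m\ge0}p_m(u)=O\big((1+|u|)^{-(d-1)/2}\big)$.*

PROOF. Put $m_0=|u|/\nu$. The event defining $p_m(u)$ forces $|\sigma_m|$ to be within $d$ of $\nu m_0$. By Chernoff's bound, the terms with $m\le m_0/2$ have a sum that is exponentially small in $m_0$.

For larger $m$, split the walk into two halves. The norm of one half must deviate from its mean by at least $(\nu|m-m_0|-d)/2$. Apply Chebyshev's inequality to that half and (2) to the other. This gives

$$p_m(u)=O\Big(m^{-d/2}\min\Big\{1,\frac m{(m-m_0)^2}\Big\}\Big).$$

Summing over $m$ proves the lemma. □

**Lemma 5.** *The tree grown from a pure box $B$ has $O(\tau(|B|))$ nodes in expectation.*

PROOF. Put $g(a)=\Gamma(a+\alpha)/\Gamma(a)=a^\alpha(1+O(1/a))$ and $W(B)=\prod_ig(a_i)$. In the child $B^j$, the cut sides are independent. The first $j-1$ are uniform on $\{1,\dots,a\}$ and the last is uniform on $\{0,\dots,a-1\}$, where $a$ is the corresponding side of $B$.

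Accordingly, let $\lambda_a^+$ put mass $g(k)/(a\,g(a))$ at $\ln(a/k)$ for $1\le k\le a$, and let $\lambda_a^-$ omit the term $k=a$. By induction on $a$, their total masses are $(a+\alpha)/(a\varphi)$ and $(a-1)/(a\varphi)$.

For fixed $\pi$, the ratio $\mathbb E\sum W(B')/W(B)$ over the children is therefore $c_1$, where $c_{d+1}=0$ and

$$c_j=\frac{1+c_{j+1}}\varphi-\frac{1-\alpha c_{j+1}}{\varphi\,a_{\pi(j)}}.$$

Downward induction gives $c_j\le\sum_{i=1}^{d+1-j}\varphi^{-i}\le1$. Put $\Delta=\sum_i1/a_i$. Keeping the negative term for $j=1$ and averaging over $\pi$, we get

$$\mathbb E\sum_{B'}\frac{W(B')}{W(B)}\le1-\frac{1-\alpha}{\varphi d}\,\Delta.\tag{4}$$

To obtain the logarithmic factor, we multiply $W$ by a slowly varying function. For $0<\eta\le1/8$, let

$$\psi(u)=\sum_{m\ge0}\mathbb E\,e^{-\eta|u-\sigma_m|}.$$

Summing Lemma 4 over unit cubes gives $\psi(u)=O_\eta\big((1+|u|)^{-(d-1)/2}\big)$. Also,

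$$\psi(u)=e^{-\eta|u|}+\mathbb E\psi(u-\xi),\qquad|\ln\psi(u)-\ln\psi(u')|\le\eta|u-u'|.$$

Write $u_B=(\ln a_i)_i$ and $h(s)=\psi(u_B-s)/\psi(u_B)-1$. The function $h$ is locally Lipschitz. Both it and its partial derivatives are $O(\eta e^{|s|/4})$, with a constant independent of $\eta$.

Suppose that a locally Lipschitz function $h_0$ of one variable satisfies $|h_0|,|h_0'|\le e^{s/4}$. Then

$$\int h_0\,d\lambda_a^\pm=\int_0^\infty h_0(s)e^{-\varphi s}\,ds+O(1/a).\tag{5}$$

Indeed, replacing $g(k)/g(a)$ by $(k/a)^\alpha$ causes an error $O\big(a^{-1}\sum_{k\le a}k^{-1}(k/a)^{\alpha-1/4}\big)=O(1/a)$. Up to one term of size at most $1/a$, what remains is a Riemann sum for $v^\alpha h_0(\ln(1/v))$. This function has total variation $O(1)$ on $(0,1]$.

Applying (5) to the cut coordinates one at a time yields

$$\mathbb E\sum_{B'}\frac{W(B')}{W(B)}\,h(u_B-u_{B'})=\mathbb Eh(\xi)+O(\eta\Delta),\tag{6}$$

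again with a constant independent of $\eta$. Fix $\eta$ so small that the negative term in (4) absorbs this error, and put $F(B)=W(B)\psi(u_B)$. Adding (4) and (6) gives

$$F(B)-\mathbb E\sum_{B'}F(B')\ge W(B)e^{-\eta|u_B|}=\Omega(|B|^{\alpha-\eta})=\Omega(1).$$

Since $F(B)=O(\tau(|B|))$, Lemma 1(a) completes the proof. □

**Lemma 6.** *For $N$ large, the tree grown from a pure box whose sides are all at least $N/32$ has $\Omega(\tau(N^d))$ nodes in expectation.*

PROOF. Follow a fixed sequence of child indices $j_1,\dots,j_m$. Each cut replaces a side $a$ by $\lceil Va\rceil$ or $\lfloor Va\rfloor$, with independent variables $V$ uniform on $(0,1)$. Let $s_{l,i}$ be the sum of the values $-\ln V$ in coordinate $i$ during the first $l$ steps. The final side $i$ is at least

$$a_ie^{-s_{m,i}}-r_{m,i},\qquad r_{m,i}=\sum_{l=1}^me^{-(s_{m,i}-s_{l,i})}.$$

The node exists if all these numbers are positive.

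The density of $-\ln V$ is $e^{-s}=\varphi^{-1}e^{\alpha s}\cdot\varphi e^{-\varphi s}$. Summing over the sequences of indices, the expected number of nodes at depth $m$ is therefore at least

$$\mathbb E\big[e^{\alpha|\sigma_m|};\ a_ie^{-\sigma_{m,i}}>r_{m,i}\text{ for all }i\big],\tag{7}$$

where $r_{m,i}$ is now computed from the walk $\sigma$.

Let $K$ be a large constant, and put $u_i=\ln(a_i/K)-1$. On the event $\sigma_m\in u+[0,1]^d$, we have $a_ie^{-\sigma_{m,i}}\ge K$ and $e^{\alpha|\sigma_m|}\ge(N/(32eK))^{d\alpha}$.

Put $m_0=d\ln N/\nu$, and consider $|m-m_0|\le\sqrt{m_0}$. For $N$ large in terms of $K$, (3) gives this event probability $\Omega(m^{-d/2})$, with a constant independent of $K$.

Let $\rho=\mathbb Ee^{-\xi_1}<1$. Apply Markov's inequality to $r_{m,i}$ on this event. In the term of index $l$, condition on the last $m-l$ steps and use (2). We get

$$\Pr\big(\sigma_m\in u+[0,1]^d,\ r_{m,i}\ge K\big)=O\Big(\frac1K\sum_{l=1}^m\rho^{m-l}l^{-d/2}\Big)=O\Big(\frac{m^{-d/2}}K\Big).$$

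For $K$ fixed large enough, (7) is thus $\Omega(N^{d\alpha}m^{-d/2})$. Summing over the $\Theta(\sqrt{\ln N})$ values of $m$ gives the result. □

### 5.2. The box is mixed

We show that there is an exponent $\theta<\alpha$, depending only on $d$, such that the tree grown from $\mathcal X$ satisfies

$$\mathbb E\sum_{B\text{ mixed}}|B|^\theta=O(N^{d\theta}).\tag{8}$$

The plane needs a separate argument.

**Lemma 7.** *If $d=2$, then (8) holds with $\theta=0.61$.*

PROOF. Call a mixed $a\times b$ box **oblique** if it has more than $a/400$ mixed columns and more than $b/400$ mixed rows.

First suppose that $B$ has at most $a/400$ mixed columns. We bound the expected sum of $(|B'|/|B|)^\theta$ over its mixed children. Suppose the draw $(p,q)$ lies in an entirely feasible column, and put $r=((a-p)/a)^\theta$. One permutation contributes at most $r(q/b)^\theta+((b-q)/b)^\theta$. Its mean over $q$ is at most $(1+r)/(1+\theta)$, because monotonicity and concavity give

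$$\mathbb E(b-q)^\theta\le\frac{b^\theta}{1+\theta},\qquad\mathbb E\big[q^\theta+(b-q)^\theta\big]\le\frac{2b^\theta}{1+\theta}.$$

For the other permutation, the child of dimensions $p\times(b-q)$ is pure, so the contribution is at most $r$.

Entirely infeasible columns are symmetric, with $r=((p-1)/a)^\theta$. The mean over $p$ of the larger of these two values of $r$ is at most

$$\int_0^1\max(t,1-t)^\theta\,dt=\frac{2(1-2^{-1.61})}{1.61}<0.836.$$

A draw in a mixed column contributes at most 2. The expected sum is therefore at most

$$\frac12\Big(\frac{1.836}{1.61}+0.836\Big)+\frac2{400}<0.994.$$

The same holds for boxes with few mixed rows. If $Z$ denotes the left side of (8), it follows that

$$Z\le N^{2\theta}+0.994\,Z+2\,\mathbb E\sum_{B\text{ oblique}}|B|^\theta.$$

A row or column of $\mathcal X$ is mixed in at most one of any collection of disjoint boxes. Disjoint oblique boxes thus satisfy $\sum a\le400N$ and $\sum b\le400N$, whence $\sum|B|^{1/2}\le400N$.

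Among the oblique nodes with size in $(2^{k-1},2^k]$, the maximal ones are disjoint, so there are $O(N2^{-k/2})$ of them. By Lemma 1(b), the subtree of each has at most 32 nodes in this size range in expectation. Hence

$$\mathbb E\sum_{B\text{ oblique}}|B|^\theta=O\Big(N\sum_{k\ge0,\ 2^{k-1}<N^2}2^{k(\theta-1/2)}\Big)=O(N^{2\theta}).\qquad\square$$

**Lemma 8.** *If $d\ge3$, then (8) holds for some $\theta<\alpha$.*

PROOF. We follow the nodes containing a fixed solution, show that a suitable weight decreases geometrically, and then sum over the solutions near the boundary of $D$.

*Parameters.* For $\theta<\alpha$ and $\beta<1$, put

$$\kappa=\frac{1-\theta}2,\qquad\chi=\frac\beta2-\kappa,\qquad z=\frac1{1-\kappa},\qquad\omega=\frac\chi{1+\chi}.$$

We take $\theta$ close enough to $\alpha$, and $\beta$ close enough to 1, that $\chi>0$ and

$$d(z^{d-1}-1)<2\omega.\tag{9}$$

This is possible by continuity. In the limit, $2\omega=2\alpha/(2+\alpha)>0.59$ and $z=2/\varphi=1+\varphi^{-d-1}$. For $d=3$, the left side is less than $0.55$. For $d\ge4$, we have $\varphi>1.92$, and it is at most $1.1\,d(d-1)\,1.92^{-d-1}<0.51$.

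Inequality (9) gives $d(d-1)\kappa<2/3$, and therefore

$$d-1+\kappa<d\theta.\tag{10}$$

*A decreasing weight.* For $y\in B$, let $L_i$ and $R_i$ count the values of coordinate $i$ in $B$ that are at most $y_i$ and at least $y_i$, respectively. For a large constant $K$, put

$$W_y(B)=(L_1R_1)^\chi\prod_{i\ge2}\big((L_i+K)(R_i+K)\big)^{-\kappa}.$$

We claim that, when $a_1\ge K^2$, passing to the child containing $y$ multiplies this weight by an expected factor bounded below 1. The factor is zero if $y$ lies in the piece.

If $x_i\ne y_i$, let $n_i=L_i$ when $x_i<y_i$, and $n_i=R_i$ otherwise. Given the sign of $x_i-y_i$, the distance $t_i=|x_i-y_i|$ is uniform on $\{1,\dots,n_i-1\}$. A cut replaces $n_i$ by $t_i$ or $t_i+1$. It therefore multiplies the weight by at most

$$Y_1=\Big(\frac{t_1+1}{n_1}\Big)^\chi\le1,\qquad Y_i=\Big(\frac{n_i+K}{t_i+K}\Big)^\kappa\ge1\quad(i\ge2).$$

Set $Y_i=1$ if $x_i=y_i$. Given all the signs, the $Y_i$ are independent. Writing $t_i=\lceil V(n_i-1)\rceil$ with $V$ uniform on $(0,1)$, we obtain the conditional bounds

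$$\mathbb EY_i\le z+O(1/K)\quad(i\ge2),\qquad\mathbb EY_1\le1-\omega+O(1/K)\quad\text{if }x_1\ne y_1,\ n_1>K.$$

Two exceptional effects add only $O(1/K)$ to the expected factor. First, a tie $x_i=y_i$ with $i\ge2$ has probability $1/a_i$, and the cut then multiplies the weight by at most $1+a_i/K$. Second, the event that $x_1=y_1$ or $n_1\le K$ has probability at most $2/K$, and a cut in coordinate 1 never increases the weight. In both cases, the other coordinates are independent and their factors have bounded expectation. It remains to bound $\prod_{i\in I}Y_i$, where $I$ is the set of cut coordinates, when $x_1\neq y_1$ and $n_1>K$.

Put $J^-=\{i:x_i<y_i\}$ and $J^+=\{i:x_i>y_i\}$. Let $J=J^-$ if $x\in D$, and $J=J^+$ otherwise. If $J$ is empty, the factor is zero. Otherwise $I$ is the shortest initial segment of $\pi$ that meets $J$. Given $x$, a coordinate thus lies in $I$ with probability $1/|J|$ if it is in $J$, and $1/(|J|+1)$ if it is not.

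We use two elementary facts. The first is

$$\prod_{i\in I}Y_i\le\prod_{i\in I\setminus\{1\}}Y_i-\mathbf 1_{1\in I}\,(1-Y_1).$$

The second concerns numbers at least 1, each included in a random product with probability at most $1/2$. By convexity of the exponential, the expected product is at most the average of 1 and the full product.

Put $P=\prod_{i\ge2}Y_i$. There are two cases, determined by the signs alone.

- Neither $J^-$ nor $J^+$ is a singleton $\{i\}$ with $i\ge2$. Whichever is $J$, the mean over $\pi$ is at most $\frac{1+P}2-\frac{1-Y_1}d$.
- One of them is such a singleton $\{i\}$. The other contains 1 and has at most $d-1$ elements. Since $d\ge3$, whichever is $J$, the mean over $\pi$ is at most $\frac{Y_i+P}2-\frac{1-Y_1}{d-1}$.

Let $\varepsilon=\omega/d-(z^{d-1}-1)/2$, which is positive by (9). Since $z-1\le(z^{d-1}-1)/(d-1)$, both bounds have conditional expectation at most $1-\varepsilon+O(1/K)$. Fixing $K$ large proves the claim. As sides never increase, it follows that

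$$\mathbb E\sum_{B\ni y,\ a_1\ge K^2}W_y(B)=O(W_y(\mathcal X)).\tag{11}$$

*Distance to the boundary.* The initial weights are larger near some faces of $\mathcal X$. To compensate, stretch each coordinate value $j$ into an interval of length

$$w(j)=\Big(\frac{N^2}{j(N+1-j)}\Big)^\kappa\in[1,N^\kappa].$$

The image of any $a$ consecutive values that include $j$ has length $O(a\,w(j))$. Indeed, $w(j)$ is comparable to $(N/t)^\kappa$, where $t=\min(j,N+1-j)$. If $t\ge2a$, all the terms are comparable. Otherwise their sum is $O(N^\kappa a^{1-\kappa})=O(a\,w(j))$. In particular, $\mathcal X$ becomes a cube of side $O(N)$, and each solution becomes a cell of volume at least 1.

Call a point of $\mathbb R^d$ feasible if its nearest point in this cube lies in a cell of $D$. We may assume that $\mathcal X$ is mixed. Each line $\zeta+t(1,\dots,1)$ then has a single threshold $t_0$ between its feasible and infeasible points. Put $\delta(\zeta)=|t_0|$.

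Integration along these lines shows that the part of the cube where $\delta\le\lambda$ has volume $O(\lambda N^{d-1})$. Let $\Lambda(y)$ be the integral of $\delta^{-\beta}$ over the cell of $y$. Since $\beta<1$,

$$\sum_y\Lambda(y)=O(N^{d-\beta}).\tag{12}$$

*Summation.* If a mixed box has longest stretched side $\lambda$, then $\delta\le\lambda$ throughout its image. By symmetry, it suffices to treat the mixed nodes whose longest stretched side is the first.

If $a_1<K^2$, then $\lambda\le K^2N^\kappa$. All such nodes lie in a fixed set of $O(N^{d-1+\kappa})$ solutions. By Lemma 1(b) and (10), they contribute $O(N^{d\theta})$ to (8).

Suppose now that $a_1\ge K^2$, and put $w'(y)=\prod_{i\ge2}w(y_i)$. For every $y\in B$, we have $\lambda=O(a_1w(y_1))$, so

$$\Lambda(y)\ge\lambda^{-\beta}w(y_1)w'(y)=\Omega\big(a_1^{-\beta}w'(y)\big).$$

A constant fraction of the solutions in $B$ have $L_1R_1=\Omega(a_1^2)$. Hence $\sum_{y\in B}W_y(B)=\Omega(|B|^\theta a_1^\beta)$, and

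$$|B|^\theta=O\Big(\sum_{y\in B}\frac{\Lambda(y)}{w'(y)}\,W_y(B)\Big).$$

Finally, $W_y(\mathcal X)\le N^{2\chi-2\kappa(d-1)}w'(y)$. By (11) and (12), these nodes contribute

$$O\big(N^{d-\beta+2\chi-2\kappa(d-1)}\big)=O(N^{d\theta}).\qquad\square$$

## 6. Total number of iterations

We can now combine the pure and mixed cases.

**Theorem 3.** *For every $d\ge2$ there are constants $c_d,c_d'>0$ such that, for every $N\ge2$ and every down-set $D\subseteq\{1,\dots,N\}^d$, the procedure of Section 2 with the uniform rule satisfies*

$$c_d\,\frac{N^{d(\varphi_d-1)}}{(\ln N)^{(d-1)/2}}\ \le\ \mathbb ET\ \le\ c'_d\,\frac{N^{d(\varphi_d-1)}}{(\ln N)^{(d-1)/2}}.$$

PROOF. Since $1\le T\le N^d$, we may assume that $N$ is large.

For the upper bound, take $\theta<\alpha$ as in (8). Then

$$\tau(v)=O\big(v^\theta N^{-d\theta}\tau(N^d)\big)\qquad\text{for }1\le v\le N^d.$$

Every maximal pure node is the root or one of the at most $d$ children of a mixed node. By Lemma 5 and (8),

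$$\mathbb ET=O\Big(N^{-d\theta}\tau(N^d)\Big(N^{d\theta}+\mathbb E\sum_{B\text{ mixed}}|B|^\theta\Big)\Big)=O(\tau(N^d)).$$

For the lower bound, consider the solution whose coordinates all equal $\lceil N/2\rceil$. Either every solution below it is feasible, or every solution above it is infeasible. Reflecting the grid and exchanging $D$ with its complement preserves the law of the tree. We may therefore assume that every solution with coordinates at most $N/2$ is feasible.

With probability bounded away from zero, the first draw has all its coordinates in $[N/8,N/4]$. Let $B$ be the child of index $d$, and put $i=\pi(d)$. With probability again bounded away from zero, three things happen at $B$: the draw has coordinate $i$ in $[3N/8,N/2]$, its other coordinates lie in $[N/32,N/16]$, and the permutation does not end with $i$.

The child of index $d$ of $B$ then has all its coordinates at most $N/2$, so it is pure. All its sides are at least $N/32$. Lemma 6 gives $\mathbb ET=\Omega(\tau(N^d))$. □

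**Remark 2.** Since $2-\varphi_d=\varphi_d^{-d}$, the exponent in Theorem 3 equals $d-d\varphi_d^{-d}$. It exceeds the exponent $d-1$ of a priority rule for every $d\ge2$. Its distance from the exponent $d$ of complete enumeration tends to zero exponentially fast as $d$ grows.

## References

[1] E. Ben-Naim, P. L. Krapivsky, *Jamming and tiling in fragmentation of rectangles*, Physical Review E 100, 2019.

[2] S. Boussier, M. Vasquez, Y. Vimont, S. Hanafi, P. Michelon, *Solving the 0-1 Multidimensional Knapsack Problem with Resolution Search*, arXiv:0905.0848, 2009.

[3] V. Chvátal, *Resolution Search*, Discrete Applied Mathematics 73, 1997.

[4] N. Curien, A. Joseph, *Partial match queries in two-dimensional quadtrees: a probabilistic approach*, Advances in Applied Probability 43, 2011.

[5] A. Duch, V. Estivill-Castro, C. Martínez, *Randomized K-dimensional binary search trees*, ISAAC, Lecture Notes in Computer Science 1533, 1998.

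[6] S. Hanafi, F. Glover, *Resolution Search and Dynamic Branch-and-Bound*, Journal of Combinatorial Optimization 6, 2002.

[7] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proceedings of the Cambridge Philosophical Society 56, 1960.

[8] S. Janson, R. Neininger, *The size of random fragmentation trees*, Probability Theory and Related Fields 142, 2008.

[9] N. Linial, M. Saks, *Searching ordered structures*, Journal of Algorithms 6, 1985.

[10] M. Posta, J. A. Ferland, P. Michelon, *Generalized Resolution Search*, Report CIRRELT-2009-16, 2009. Journal version in Discrete Optimization 8, 2011. Section and example numbers refer to the report.

[11] C. Stone, *A local limit theorem for nonlattice multi-dimensional distribution functions*, Annals of Mathematical Statistics 36, 1965.

[12] *Closing the OR-Library instances of the 0-1 Multidimensional Knapsack Problem with 30 constraints and 250 variables by parallel resolution search*, preprint, arXiv:2612.48590.
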